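\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Def.}[section]
\newtheorem{remark}{Remark}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\doo}{\operatorname{do}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
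\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Soundness and Completeness for\\ Cycle-Agnostic Covariate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When all covariates precede the treatment, two conditional independence rules can certify an adjustment set or the absence of a causal effect. Garcez Vicente, van Seeventer and Salehkaleybar showed that these rules, restricted to Markov blankets, are sound and complete even with latent variables and feedback. Their proof passes through an acyclification and a maximal ancestral graph, and then invokes the soundness and completeness theorems for acyclic models. We give a direct proof that uses none of these. Its one graphical tool is the description of $\sigma$-separation by ordinary connectivity, which we also prove. For completeness, we hide the treatment and observe a copy of it. If neither rule applies, no observed separation changes, whether or not the copy affects the outcome. This also gives a stronger conclusion: the effect is then not determined even by the full observed distribution.
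\end{abstract}

\section{Introduction}

Adjusting for covariates is a standard way to estimate the effect of a treatment $X$ on an outcome $Y$ without an experiment \cite{pearl}. The right covariates depend on the causal graph, which is usually unknown. For pre-treatment covariates, Entner, Hoyer and Spirtes \cite{ehs} gave two rules, R1 and R2, that use only conditional independence (CI) tests. Li et al.\ \cite{lsas} confined the tests to the Markov blankets of $X$ and $Y$.

Garcez Vicente, van Seeventer and Salehkaleybar \cite{gss} extended the guarantees for these local rules to simple structural causal models, which may have cycles. Their main theorem says that the rules never err, and that when both are silent the CI relations do not identify the effect. Its proof is a reduction. The graph is replaced by an acyclic one and then by a maximal ancestral graph (MAG), and blankets, witnesses, edges and adjustment sets are carried along. Soundness is then taken from \cite{ehs}, completeness from \cite{lsas}, and the adjustment formula from \cite{calculus}. To see why the theorem holds, a reader needs all of these results.

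The reason can be seen in a clinical example. Let $X^*$ be the treatment a physician decides on, and let $X$ be the treatment recorded. In observational data the two agree. Recovery may respond to $X$, or only to the hidden circumstances summarized by $X^*$, and these two accounts predict different results for an intervention on $X$. The data can count against them only through faithfulness, that is, through an observed independence that the graph with $X^*$ does not explain. We show that any such independence forces R1 or R2 to apply.

Our contributions are: (i) a proof of the main theorem of \cite{gss} that treats cyclic and acyclic graphs by one argument, with no MAGs, no causal calculus and no appeal to the acyclic case; (ii) one explicit construction for completeness, which works whether or not the true graph contains $X\to Y$; (iii) as a consequence, non-identifiability from the observed distribution itself. The proof of Theorem~\ref{thm:main} imports only the Markov property, which is part of the setting.

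\section{Preliminaries and problem formulation}\label{sec:prelim}

We work in the setting of \cite{gss}. A structural causal model (SCM) $\cM$ has a finite set $\bV$ of variables with values in standard Borel spaces, equations $V=f_V(\Pa(V),U_V)$, and mutually independent noises $U_V$. It is \emph{simple} if every subsystem of the equations is uniquely solvable \cite{bongers}. Its directed graph $G=(\bV,\bE)$ has an edge into $V$ from each member of $\Pa(V)$. The variables in $\bO\subseteq\bV$ are observed, and $X,Y\in\bO$.

A \emph{walk} is a sequence of consecutive edges, each traversed in either direction. A single node counts as a walk. A \emph{path} is a walk with distinct nodes, and $\pi[A,B]$ is the part of a path $\pi$ between $A$ and $B$. A \emph{collider} on a path is an interior node into which both neighboring edges point. We write $\An(\bT)$ for $\bT$ together with its ancestors. We often use that a node outside $\An(\bT)$ has no descendant inside it. Graphical notions refer to $G$ unless another graph is named.

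\begin{definition}[$\sigma$-separation \cite{hedges}]\label{def:sigma}
An edge is \emph{cut by} $\bS\subseteq\bV$ if its tail is in $\bS$ and it lies on no directed cycle. An \emph{$\bS$-walk} is a walk with no edge cut by $\bS$. A path with endpoints outside $\bS$ is \emph{open given} $\bS$ if it is an $\bS$-walk and all its colliders lie in $\An(\bS)$. For pairwise disjoint sets, $\bA\indep_\sigma\bB\mid\bS$ means that no path from $\bA$ to $\bB$ is open given $\bS$.
\end{definition}

This is the usual definition, since an edge lies on no directed cycle exactly when its ends are in different strongly connected components (SCCs). A path that is open in a subgraph is open in the whole graph, so separations pass to subgraphs. For $A\in\bO$, the Markov blanket $\MB(A)$ is the minimal $\bS\subseteq\bO\setminus\{A\}$ with $A\indep_\sigma\bO\setminus(\bS\cup\{A\})\mid\bS$.

Every simple SCM has the \emph{Markov property}: $\bA\indep_\sigma\bB\mid\bS$ in its graph implies $\bA\indep\bB\mid\bS$ in its distribution \cite{hedges,bongers}. We make the two assumptions of \cite{gss}.
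\begin{enumerate}
\item[(i)] \emph{Pre-treatment.} $Y$ has no children, and $X$ has no child other than possibly $Y$.
\item[(ii)] \emph{Faithfulness on $\bO$.} For disjoint subsets of $\bO$, $\bA\indep\bB\mid\bS$ implies $\bA\indep_\sigma\bB\mid\bS$.
\end{enumerate}
Thus $\indep$ and $\indep_\sigma$ are interchangeable on observed variables.

\section{Related works}

\paragraph{Adjustment sets and causal effect estimation}
The rules and their guarantees are due to \cite{ehs}, their local form to \cite{lsas}, and the cyclic theorem to \cite{gss}. Liu et al.\ \cite{lcs} remove the pre-treatment assumption for acyclic models, using partial ancestral graphs. Our soundness proof is the path-joining argument of \cite{ehs}, written with walks. Introducing a latent confounder of $X$ and $Y$ while keeping the CI relations is also an established idea; compare the completeness theorem of \cite{ehs} and Zhang's invisible edges \cite{zhang}. Changing the outcome only at treatments that were not received is the device behind Manski's bounds \cite{manski}. Our addition is the short argument, in Lemmas~\ref{lem:local} and~\ref{lem:copy}, that failure of the \emph{local} rules makes the resulting models faithful.

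\paragraph{Markov blankets}
The sets $\bN(\bD)$ below adapt Richardson's Markov blankets relative to an ancestral set \cite{richardson}. For cyclic graphs, Li et al.\ \cite{locl} use $\sigma$-MAGs to show that two separable variables can be separated within the blanket of one of them. This localizes the first clause of R2. The remaining clauses also need a witness in $\MB(X)$, which we find by a maximality argument.

\paragraph{Cyclic causal models}
The reduction in \cite{gss} rests on acyclification \cite{fci} and on the causal calculus of \cite{calculus}. We use instead the connectivity test for $d$-separation \cite{darwiche}, whose version for $\sigma$-separation goes back to Forr\'e and Mooij \cite[Theorem~2.8.9]{hedges}. A form of acyclification appears only in the supplementary Lemma~\ref{lem:gauss}.

\section{Connectivity}\label{sec:conn}

The condition on colliders can be dropped once walks are confined to the ancestors of the variables involved. All proofs are in Appendix~\ref{ap:proofs}.

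\begin{lemma}[Separation as connectivity \cite{darwiche,hedges}]\label{lem:conn}
In any directed graph, pairwise disjoint sets satisfy $\bA\not\indep_\sigma\bB\mid\bS$ if and only if some $\bS$-walk inside $\An(\bA\cup\bB\cup\bS)$ joins a node of $\bA$ to a node of $\bB$.
\end{lemma}

Two $\bS$-walks that share an endpoint concatenate to an $\bS$-walk, with nothing to check where they meet. An $\bS$-walk is also an $\bS'$-walk for every $\bS'\subseteq\bS$. We use walks to define the only conditioning sets that the completeness proof feeds to the rules.

\begin{definition}[Blanket within an ancestral set]
Let $\cD=\{\An(\bT): Y\in\bT\subseteq\bO\}$. For $\bD\in\cD$, let $\bN(\bD)$ consist of the nodes $W\in(\bD\cap\bO)\setminus\{Y\}$ that are joined to $Y$ by an $(\bO\setminus\{W\})$-walk inside $\bD$. Put
\[
\bR(\bD)=(\bD\cap\bO)\setminus(\bN(\bD)\cup\{Y\}),
\qquad
\bZ(\bD)=\bN(\bD)\setminus\{X\}.
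\]
\end{definition}

So the observed nodes of $\bD$ are $Y$, its blanket $\bN(\bD)$, and the rest $\bR(\bD)$.

\begin{lemma}[Markov blankets]\label{lem:mb}
\leavevmode
\begin{enumerate}
\item[(a)] If distinct $A,B\in\bO$ are joined by an $(\bO\setminus\{A,B\})$-walk inside $\An(\bO)$, then $B\in\MB(A)$.
\item[(b)] For every $\bD\in\cD$, we have $\bN(\bD)\subseteq\MB(Y)$ and $Y\indep_\sigma\bR(\bD)\mid\bN(\bD)$.
\end{enumerate}
\end{lemma}

\section{Adjustment set}

\begin{definition}[Backdoor adjustment set \cite{pearl,gss}]
A \emph{backdoor path} is a path from $X$ to $Y$ whose first edge points into $X$. A set $\bZ\subseteq\bO\setminus\{X,Y\}$ is a \emph{backdoor adjustment set} if it contains no descendant of $X$ and no backdoor path is open given $\bZ$.
\end{definition}

Under Assumption~(i) the first requirement is automatic, and the adjustment formula can be read from the equation for $Y$.

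\begin{lemma}[Adjustment formula]\label{lem:adjust}
If $\bZ$ is a backdoor adjustment set, then some version of the conditional distribution of $Y$ given $(X,\bZ)$ satisfies, for all $x$,
\[
P(Y\mid\doo(X=x))=\int P(Y\mid X=x,\bZ=z)\,P_{\bZ}(dz).
\]
\end{lemma}

Under the usual positivity condition $P_X\otimes P_{\bZ}\ll P_{X,\bZ}$, the choice of version is immaterial for almost every $x$.

\section{Algorithm}

The algorithm of \cite{lsas,gss} searches for an instance of one of two rules. Call $(W,\bZ)$ a \emph{local pair} if $W\in\MB(X)\setminus\{Y\}$ and $\bZ\subseteq\MB(Y)\setminus\{X,W\}$.

\begin{definition}[R1]
The rule applies if some local pair has $W\not\indep Y\mid\bZ$ and $W\indep Y\mid\bZ\cup\{X\}$. It reports that $X\to Y\in\bE$ and that $\bZ$ is a backdoor adjustment set.
\end{definition}

\begin{definition}[R2]
The rule applies if (1) $X\indep Y\mid\bZ$ for some $\bZ\subseteq\MB(Y)\setminus\{X\}$, or (2) some local pair has $W\not\indep X\mid\bZ$ and $W\indep Y\mid\bZ$. It reports that $X\to Y\notin\bE$.
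\end{definition}

The key step is that, when both rules fail, each blanket $\bN(\bD)$ of the outcome also shields the treatment.

\begin{lemma}[Shared blankets]\label{lem:local}
If neither rule applies, then every $\bD\in\cD$ satisfies
\[
X\notin\bR(\bD)\qquad\text{and}\qquad X\indep_\sigma\bR(\bD)\mid\bZ(\bD).
\]
\end{lemma}

The proof takes a maximal $\bD$ for which the separation fails, and a shortest open path from $\bR(\bD)$ to $X$. The first node of that path turns out to lie in $\MB(X)$, so it triggers a rule.

\begin{definition}[Copy graph]
The graph $H$ is obtained from $G$ as follows. Rename $X$ as $X^*$ and declare it latent. Add $X^*\to Y$ if it is absent. Then add a new observed node $X$ with the edges $X^*\to X\to Y$.
\end{definition}

\begin{lemma}[Preservation of observed separations]\label{lem:copy}
If neither rule applies, then every $\sigma$-separation among observed variables that holds in $G$ also holds in $H$.
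\end{lemma}

It follows that \emph{any} simple SCM whose graph is a subgraph of $H$ and whose observed distribution is $P(\bO)$ satisfies both assumptions. Writing down two such models proves completeness.

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $\cM$ be a simple, possibly cyclic SCM satisfying Assumptions~(i) and~(ii). Then R1 and R2 are sound. If neither applies, there are simple SCMs $\cM_0$ and $\cM_1$ that satisfy (i) and~(ii) and have the same observed distribution as $\cM$, such that:
\begin{enumerate}
\item in $\cM_0$, the edge $X\to Y$ is absent and $P(Y\mid\doo(X=x))=P(Y)$ for all $x$;
\item in $\cM_1$, the edge $X\to Y$ is present and $P(Y\mid\doo(X=x))$ varies with $x$.
\end{enumerate}
In particular, the observed CI relations do not identify the causal effect of $X$ on $Y$.
\end{theorem}

\begin{remark}
Soundness and the last sentence make up the main theorem of \cite{gss}. That theorem requires the two models to share their CI relations, and here they share the distribution. This stronger conclusion concerns the nonparametric class of Section~\ref{sec:prelim}, and need not hold within a parametric subclass.
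\end{remark}

In both models $X$ is an exact copy of a latent variable, which Assumption~(ii) permits. The preliminaries of \cite{gss} also state faithfulness for all of $\bV$. Completeness with respect to CI relations holds under that reading too, with no deterministic relations.

\begin{lemma}[Models faithful on all variables]\label{lem:gauss}
If neither rule applies, there are two acyclic linear Gaussian SCMs that satisfy (i), are faithful on all their variables, and have the same observed CI relations as $\cM$. The effect of $X$ on $Y$ is zero in one and nonzero in the other.
\end{lemma}

\section{Conclusion}

We proved soundness and completeness of local covariate selection directly in the causal graph. Soundness comes from joining two walks. Completeness comes from the fact that, when the rules fail, the blankets of the outcome also shield the treatment, so the treatment can be replaced by a hidden copy. Feedback affects only which edges a conditioning set cuts. The argument uses the pre-treatment assumption throughout, and it would be interesting to find an equally direct proof for rules that allow post-treatment covariates.

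\appendix

\section{Proofs}\label{ap:proofs}

Put $\bQ=\Pa(Y)\setminus\{X\}$ and write the equation for the outcome as $Y=f_Y(X,\bQ,U_Y)$. If $X\to Y\notin\bE$, the function $f_Y$ ignores its first argument.

\subsection{Lemma \ref{lem:conn}}

\begin{proof}
Every node of a path is an ancestor of a collider or of an endpoint. An open path from $\bA$ to $\bB$ is therefore an $\bS$-walk inside $\An(\bA\cup\bB\cup\bS)$.

Conversely, suppose such walks exist. Some of them are paths; among these, choose $\pi$ with the fewest colliders. Suppose a collider $C$ of $\pi$ is outside $\An(\bS)$. By symmetry we may assume there is a directed path $\rho$ from $C$ to $\bA$, and $\rho$ avoids $\bS$. Let $C'$ be the last node of $\pi$ that lies on $\rho$. Follow $\rho$ backwards from $\bA$ to $C'$, and then follow $\pi$ to $\bB$. This is another candidate path. Its colliders are colliders of $\pi$ after $C'$, so it has fewer than $\pi$, a contradiction. Hence $\pi$ is open.
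\end{proof}

\subsection{Lemma \ref{lem:mb}}

\begin{proof}
(a) If $B\notin\MB(A)$, the walk is an $\MB(A)$-walk inside $\An(\bO)$ from $A$ to $\bO\setminus(\MB(A)\cup\{A\})$. By Lemma~\ref{lem:conn}, this contradicts the definition of $\MB(A)$.

(b) The inclusion follows from (a). If the separation fails, there is an $\bN(\bD)$-walk inside $\bD$ from $Y$ to $\bR(\bD)$. Stop it at its first node $W\in\bR(\bD)$. Its other observed nodes lie in $\bN(\bD)\cup\{Y\}$, and $Y$ is the tail of no edge. So it is an $(\bO\setminus\{W\})$-walk, which gives the contradiction $W\in\bN(\bD)$.
\end{proof}

\subsection{Lemma \ref{lem:adjust}}

\begin{proof}
Suppose a path from $X$ to some $Q\in\bQ\setminus\bZ$ is open given $\bZ$. It avoids $Y$, which would be a collider outside $\An(\bZ)$. So its first edge points into $X$, and appending $Q\to Y$ gives an open backdoor path. No such path exists, and the Markov property gives $X\indep\bQ\setminus\bZ\mid\bZ$.

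The variables $X,\bQ,\bZ$ are functions of the noises other than $U_Y$, so $X\indep(\bQ,U_Y)\mid\bZ$. Hence the law of $f_Y(x,\bQ,U_Y)$ given $\bZ=z$ is a version of $P(Y\mid X=x,\bZ=z)$. Integrating over $z$ gives the law of $f_Y(x,\bQ,U_Y)$. This is $P(Y\mid\doo(X=x))$, because the intervention does not change $\bQ$.
\end{proof}

\subsection{Lemma \ref{lem:local}}

\begin{proof}
If $X\in\bR(\bD)$, then R2(1) applies with the set $\bN(\bD)$, by Lemma~\ref{lem:mb}(b). This proves the first claim. In particular $X\in\bN(\An(\bO))$, so there is an $(\bO\setminus\{X\})$-walk $\omega$ from $Y$ to $X$ inside $\An(\bO)$.

Suppose the second claim fails, and let $\bD\in\cD$ be maximal among the sets for which it fails. Put $\bZ=\bZ(\bD)$. Let $\pi$ be a shortest path from $\bR(\bD)$ to $X$ that is open given $\bZ$, and let $W$ be its first node. Then
\[
W\not\indep X\mid\bZ\qquad\text{and}\qquad W\indep Y\mid\bN(\bD).
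\]
It suffices to show that $W\in\MB(X)$, for then $(W,\bZ)$ is a local pair. If $W\indep Y\mid\bZ$, then R2(2) applies. Otherwise $\bN(\bD)=\bZ\cup\{X\}$, and R1 applies.

The path $\pi$ lies inside $\An(\bO)$. If none of its edges is cut by $\bO\setminus\{W,X\}$, then $W\in\MB(X)$ by Lemma~\ref{lem:mb}(a). Otherwise let $B\to C$ be the first such edge. The observed node $B$ is neither $X$ nor $Y$. It is not in $\bZ$, since $\pi$ is open, and not in $\bR(\bD)$, since $\pi$ is shortest. Hence $B\notin\bD$. Now $W$ and all colliders of $\pi$ lie in $\bD$, so following the arrows along $\pi$ from $B\to C$ reaches none of them. Therefore $\pi[B,X]$ is a directed path $B\to C\to\cdots\to X$, where possibly $C=X$.

Let $\bD'=\bD\cup\An(B)$, a strictly larger member of $\cD$. No child of $B$ lies in $\bD$, so
\begin{equation}\label{eq:child}
\text{an edge out of $B$ ends in $\bD'$ if and only if it lies on a directed cycle.}
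\end{equation}
Thus $C\notin\bD'$, and the directed path $\pi[B,X]$ meets $\bD'$ only in $B$. If $B$ were in $\bR(\bD')$, this path would be open given $\bZ(\bD')$, contrary to the maximality of $\bD$. So $B\in\bN(\bD')$, and an $(\bO\setminus\{B\})$-walk $\tau$ joins $B$ to $Y$ inside $\bD'$. By \eqref{eq:child}, $\tau$ is even an $\bO$-walk.

The concatenation of $\pi[W,B]$, $\tau$ and $\omega$ is an $(\bO\setminus\{W,X\})$-walk from $W$ to $X$ inside $\An(\bO)$. By Lemma~\ref{lem:mb}(a), $W\in\MB(X)$.
\end{proof}

\subsection{Lemma \ref{lem:copy}}

\begin{proof}
Separation of sets is defined pair by pair. So suppose that $A,B\in\bO$ are separated by $\bS\subseteq\bO\setminus\{A,B\}$ in $G$ but not in $H$. Put $\bD=\An(\bS\cup\{A,B\})$, computed in $G$.

Take the walk from $A$ to $B$ that Lemma~\ref{lem:conn} provides in $H$, and merge $X^*$ with $X$. The graphs $G$ and $H$ have the same directed cycles. So each edge of the resulting walk $\pi$ is either $X\to Y$ or an edge of $G$ not cut by $\bS$. If $Y\notin\bS\cup\{A,B\}$, then $\pi$ avoids $Y$ and lies inside $\bD$, contradicting the separation in $G$. Hence $\bD\in\cD$, and $\pi$ lies inside $\bD\cup\An(X)$.

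No $\bS$-walk of $G$ inside $\bD$ joins $A$ to $B$. So one of them, say $A$, is not joined to $Y$ by such a walk. Let $\bK$ be the set of nodes that such walks join to $A$. Then $B,Y\notin\bK$, and
\begin{equation}\label{eq:K}
\bK\cap\bN(\bD)\subseteq\bS,
\qquad
\bK\subseteq\An(\bK\cap\bO).
\end{equation}
The first inclusion holds because every node of $\bN(\bD)\setminus\bS$ is joined to $Y$ by an $\bS$-walk inside $\bD$. For the second, follow a directed path from a node of $\bK$ towards $\bS\cup\{A,B\}$ and stop at its first observed node. All tails up to that point are latent, so that node is in $\bK$. The first inclusion also shows that $A\in\bR(\bD)$.

Consider the first step of $\pi$ out of $\bK$, from $C$ to $C'$. If $C=X$, let $\rho$ be the part of $\pi$ before this step. If $C\neq X$, the step uses an edge of $G$ not cut by $\bS$, so $C'\notin\bD$ and therefore $C'\in\An(X)$. In this case let $\rho$ follow $\pi$ up to $C'$ and then a directed path to $X$. That directed path stays outside $\bD$, and hence outside $\bS$.

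In both cases $\rho$ is an $\bS$-walk of $G$ from $A\in\bR(\bD)$ to $X$ inside $\bK\cup(\An(X)\setminus\bD)$. By the first inclusion in \eqref{eq:K}, each of its nodes in $\bZ(\bD)$ belongs to $\bS$, so it is a $\bZ(\bD)$-walk. By the second inclusion and $Y\notin\bK$, it lies inside $\An(\bR(\bD)\cup\bZ(\bD)\cup\{X\})$. By Lemma~\ref{lem:conn}, this contradicts Lemma~\ref{lem:local}.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
\emph{Soundness.} Let R1 apply to $(W,\bZ)$. By Lemma~\ref{lem:conn}, no $(\bZ\cup\{X\})$-walk inside $\An(\bZ\cup\{W,X,Y\})$ joins $W$ to $Y$. Some path $\pi$ from $W$ to $Y$ is open given $\bZ$, and it lies inside this set. So $\pi$ has an edge with tail $X$. This edge must be $X\to Y$, which therefore belongs to $\bE$, and $\pi[W,X]$ is a $(\bZ\cup\{X\})$-walk. A backdoor path open given $\bZ$ would also be a $(\bZ\cup\{X\})$-walk inside the same set. Appending it to $\pi[W,X]$ would join $W$ to $Y$, which is impossible. Thus $\bZ$ is a backdoor adjustment set, and it is valid by Lemma~\ref{lem:adjust}.

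For R2, suppose $X\to Y\in\bE$. This edge is an open path, so (1) fails. It also extends any $\bZ$-walk from $W$ to $X$ inside $\An(\bZ\cup\{W,X\})$ to a $\bZ$-walk from $W$ to $Y$ inside $\An(\bZ\cup\{W,Y\})$. So (2) fails by Lemma~\ref{lem:conn}.

\emph{Completeness.} Suppose neither rule applies. Keep the equations of all variables other than $X$ and $Y$, and set
\[
X^*=f_X(\Pa(X),U_X),\qquad X=X^*.
\]
For a measurable function $g$ chosen below, complete the two models by
\[
\cM_0:\quad Y=f_Y(X^*,\bQ,U_Y),
\qquad\qquad
\cM_1:\quad Y=
\begin{cases}
f_Y(X^*,\bQ,U_Y)&\text{if }X=X^*,\\
g(X)&\text{if }X\neq X^*.
\end{cases}
\]
Both are simple: in any subsystem, solve the unchanged equations first, and then evaluate $X^*,X,Y$ in this order. Both have the observed distribution of $\cM$. Their graphs are subgraphs of $H$, so they satisfy (i). An observed independence is a separation in $G$, hence in $H$ by Lemma~\ref{lem:copy}, hence in every subgraph of $H$. So both satisfy (ii).

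In $\cM_0$, the node $X$ has no children, and intervening on it leaves the law of $Y$ unchanged. For $\cM_1$, note that neither $X$ nor $Y$ is almost surely constant, since R2(1) fails for $\bZ=\emptyset$. Fix a value $x_0$ of $X$ and two distinct values $y_0,y_1$ of $Y$. Since $P(X\neq x_0)>0$, we can label them so that $P(X\neq x_0,Y\neq y_0)>0$. Let $g(x_0)=y_0$, and let $g=y_1$ elsewhere. For every $x\neq x_0$,
\begin{align*}
P_{\cM_1}(Y=y_0\mid\doo(X=x_0))&=P(Y=y_0,X=x_0)+P(X\neq x_0)>P(Y=y_0),\\
P_{\cM_1}(Y=y_0\mid\doo(X=x))&=P(Y=y_0,X=x)\le P(Y=y_0).
\end{align*}
So in $\cM_1$ the interventional distribution varies with $x$, and the edge $X\to Y$ is present.
\end{proof}

\subsection{Lemma \ref{lem:gauss}}

\begin{proof}
Let $J$ be either $H$ or $H$ without the edge $X\to Y$. Every observed separation of $G$ holds in $J$, by Lemma~\ref{lem:copy}. Conversely, an observed separation of $J$ holds in the graph of $\cM_0$, so it is an independence of $P(\bO)$ and hence a separation of $G$.

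Form an acyclic graph $J'$ by deleting all edges within SCCs and doing the following for each SCC $\bC$ with at least two nodes. Add a latent node $L_{\bC}$, redirect to $L_{\bC}$ every edge entering $\bC$, and make $L_{\bC}$ a parent of each node of $\bC$. Call each SCC, together with its new node if it has one, a \emph{block}.

Apply Lemma~\ref{lem:conn} to the same observed sets $\bA,\bB,\bS$ in $J$ and in $J'$. The same blocks meet $\An(\bA\cup\bB\cup\bS)$ in both graphs. Within this set each such block is connected by uncut edges, through its cycles in $J$ and through $L_{\bC}$ in $J'$. The edges between these blocks have the same tails in both graphs and lie on no cycle, so the same ones are cut. Thus $J'$ has the same observed separations as $J$, and hence as $G$. It satisfies (i), and it contains $X\to Y$ exactly when $J$ does.

For any directed acyclic graph, Lebesgue-almost every choice of edge coefficients and positive noise variances gives a linear Gaussian SCM that is faithful on all nodes \cite[Theorem~3.2]{sgs}. Choose such a model, with nonzero coefficients, for each of the two graphs $J'$. By (i), the effect of $X$ on $Y$ is the coefficient of $X\to Y$ in one model and zero in the other.
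\end{proof}

\end{document}
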